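# How weak can factors be and still be counted? A sharp threshold for large dimensional factor models with many breaks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ma and Su (2018) estimate the number of strong factors under an unknown number of loading breaks by pooling subintervals. We find how weak the factors can be before every method must fail. Our model is Gaussian and serially independent. It has $N$ series, $T$ dates, regimes of length at least $L$, and the same number of factors in every regime, each of strength at least $\theta$. Suppose that $L$ exceeds a constant, $T/L\to\infty$ and $\ln T=o(N)$. For fixed $R$, factor counts up to $R$ can be estimated uniformly consistently if and only if
$$\theta\gg\sqrt{N/L}\,(L/T)^{1/(2qR)}.$$
Here $q=1$ for white noise of known variance, and $q=2$ for unknown heteroskedastic noise with dispersed loadings. For arbitrary cross-sectional dependence, the result holds when $\theta^{q-1}\ll N\ll\theta^q$ for a fixed integer $q\ge2$. In the last two cases the noise covariance has a known spectral bound and may change at the breaks. Thus factors can be counted far below the level $\sqrt{N/L}$ needed in a single regime, in a range where the breaks can be neither counted nor located.

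*JEL classification:* C12, C33, C38

*Keywords:* Factor model; Minimax lower bound; Number of factors; Structural change; Weak factors

## 1. Introduction

A long panel carries much information about its number of factors, but its loadings are unlikely to stay constant. Each break can add spurious factors to a full-sample analysis, while each regime may be too short to reveal a weak factor. This raises the question of how much evidence on the number of factors can be accumulated over regimes whose loadings are unrelated and whose dates are unknown.

Earlier work falls into two groups. The first assumes stable loadings. Call the eigenvalues of the covariance of the common component the *strengths* of the factors. Bai and Ng (2002) count factors with strengths of order $N$, and Onatski (2010) and Freyaldenhoven (2022) allow weaker ones. With $L$ observations, the natural barrier is the spectral threshold $\sqrt{N/L}$ of Baik et al. (2005). Onatski et al. (2014) show that, for $N$ proportional to $L$, factors below it cannot be detected consistently. Cai et al. (2015) show that it is the minimax rate for rank detection with known noise, comparable strengths and small $N/L$.

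The second group allows the loadings to change. Cheng et al. (2016) treat one break and Su and Wang (2017) treat smooth change. Baltagi et al. (2021) and Duan et al. (2026) estimate multiple breaks from full-sample principal components. These papers work with strong factors.

Our starting point is Proposition 4.1 of Ma and Su (2018, MS hereafter). MS count the factors *before* looking for breaks, by averaging a least squares criterion over $J+1$ subintervals. With $m$ breaks, the subintervals that contain one contribute an error of order $m/J$. Their design suggests that the averaging might reveal factors that no subinterval reveals by itself.

We show that it can, and find the limit. For Gaussian, serially independent data with a growing number of regimes, the answer is governed by
$$\Lambda_R=\frac TL\left(\frac{\theta^2L}{N}\right)^{qR},\tag{1.1}$$
where $\theta$ bounds the strengths from below and the integer $q$ reflects what is known about the noise. Under Assumptions A1–A4 below, if $\Lambda_R\to\infty$, an explicit estimator recovers every count up to $R$. It needs neither the break dates nor an upper bound on the strengths. If $\Lambda_R$ stays bounded, no estimator separates $R-1$ factors from $R$ consistently, even with the dates given. When $m$ is of order $T/L$, the criterion of MS needs $\theta\gg N/\sqrt L$. Our threshold lies below both that level and the single-regime barrier, and its exponent depends on the number of factors.

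There are three difficulties. First, the signal in one subinterval is so small that even a slight bias from the breaks would swamp it. We remove that bias exactly, without locating any break. Second, a few regimes with strong factors could dominate the pooled variance. We prevent this by a normalization based on interleaved subsamples. Third, the lower bound must make $R-1$ factors imitate $R$ factors up to a high order, for every ratio of $N$ to $L$. We obtain it from an expansion of the data density whose constants do not depend on the dimensions.

Several ingredients are borrowed. Off-diagonal minors generalize Spearman's tetrads; see Drton et al. (2008). Kong and Valiant (2017) use unbiased estimators of spectral moments when the dimension exceeds the sample size. Lower bounds by moment matching appear in Lepski et al. (1999) and Wu and Yang (2020). Bandeira et al. (2020) show, in another model, that the first distinguishing moment determines the sample size needed at low signal levels. Our bias correction resembles the doubly robust constructions that go back to Robins et al. (1994). We know of no earlier result on the threshold (1.1).

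Section 2 gives the model and the estimator, and Section 3 the theory. Section 4 discusses tuning and Section 5 concludes. Proofs are in the appendix.

## 2. The factor model and estimation procedure

For a symmetric matrix $B$, let $\mu_{\min}(B)$ be its smallest eigenvalue and $\sigma_r(B)$ the $r$th elementary symmetric function of its eigenvalues, with $\sigma_0=1$. Matrix inequalities refer to the positive semidefinite order. We write $\mathbb I$ for an identity matrix, $P_\alpha$ for the projection on the columns of $\alpha$, and $a\ll b$ for $a/b\to0$. Positive constants $c$ and $C$ depend only on the integers $q$ and $R_{\max}$ below, unless stated otherwise.

### 2.1. The factor model

The dates $1,\dots,T$ are split into consecutive regimes $I_0,\dots,I_m$, and regime $I_\kappa$ starts at date $t_\kappa$. We observe the $N$-vectors
$$X_t=\alpha_\kappa F_t+e_t,\qquad t\in I_\kappa,$$
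where $\alpha_\kappa$ is a nonrandom $N\times R$ matrix. The quantities $R$, $m$, $t_\kappa$ and $\alpha_\kappa$ are unknown.

**Assumption A1.** $F_t\sim N(0,\mathbb I_R)$ and $e_t\sim N(0,\Psi_\kappa)$ for $t\in I_\kappa$. All these vectors are independent.

**Assumption A2.** $0\le R\le R_{\max}\le N/2$, where $R_{\max}$ is fixed and known. Every regime has length at least a known integer $L$. If $R\ge1$, then $\mu_{\min}(\alpha_\kappa^\top\alpha_\kappa)\ge\theta>0$ for all $\kappa$.

**Assumption A3.** A known one of the following cases holds for all $\kappa$.

- *Case 1 (known noise).* $\Psi_\kappa=\mathbb I$. Set $q=1$.
- *Case 2 (heteroskedastic noise).* $\Psi_\kappa$ is unknown and diagonal, $0<\Psi_\kappa\le\mathbb I$, and $\sum_i(P_{\alpha_\kappa})_{ii}^2\le1/2$. Set $q=2$.
- *Case 3 (dependent noise).* $\Psi_\kappa$ is unknown and $0<\Psi_\kappa\le\mathbb I$. Here $q\ge2$ is a fixed integer, tied to $\theta$ in Assumption A4.

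The condition on $P_{\alpha_\kappa}$ prevents a factor from concentrating on one series, where it would be confounded with the noise. Case 3 is the approximate factor structure of Chamberlain and Rothschild (1983).

Write $\Sigma_t=\alpha_\kappa\alpha_\kappa^\top+\Psi_\kappa$ for $t\in I_\kappa$. Adjacent regimes are understood to have different $\Sigma_t$. Let $\mathcal P_R$ be the set of models with $R$ factors that satisfy A1–A3.

### 2.2. A three-step procedure

Put $K=qR_{\max}$ and $L_0=3(12K+1)(2K-1)$. Suppose that $L\ge L_0$ and let $\tau=\lfloor L/L_0\rfloor$.

#### 2.2.1. Step I: Polynomials that detect the rank

Let $B_1,\dots,B_r$ be symmetric $N\times N$ matrices. For subsets $\mathbf i=\{i_1<\dots<i_r\}$ and $\mathbf j=\{j_1<\dots<j_r\}$ of $\{1,\dots,N\}$, define the mixed minor
$$[B_1,\dots,B_r]_{\mathbf{ij}}=\frac1{r!}\sum_{\pi,\pi'}\operatorname{sgn}(\pi\pi')\prod_{l=1}^r(B_l)_{i_{\pi(l)}j_{\pi'(l)}},$$
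where $\pi$ and $\pi'$ run over permutations. With all arguments equal to $B$, this is $\det B_{\mathbf{ij}}$. Put $M_s=[B_{(s-1)r+1},\dots,B_{sr}]$ and
$$H_r(B_1,\dots,B_{qr})=\operatorname{tr}(M_1\cdots M_q),\qquad H_0=1.$$
By the Cauchy–Binet formula and polarization, $H_r(B,\dots,B)=\sigma_r(B^q)$, and $H_r$ is unchanged when all its arguments are conjugated by the same orthogonal matrix. For $1\le r\le R_{\max}$, let
$$D_r=\begin{cases}
H_r(B_1-\mathbb I,\dots,B_r-\mathbb I)&\text{in Case 1},\\[2pt]
\sum_{\mathbf i\cap\mathbf j=\emptyset}(M_1)_{\mathbf{ij}}(M_2)_{\mathbf{ij}}&\text{in Case 2},\\[2pt]
H_r(B_1,\dots,B_{qr})-NH_{r-1}(B_1,\dots,B_{q(r-1)})&\text{in Case 3}.
\end{cases}$$
We treat $D_r$ as a function of $K$ matrices that ignores the last $K-qr$. It is affine in each argument. Write $g_r(\Sigma)=D_r(\Sigma,\dots,\Sigma)$.

#### 2.2.2. Step II: Cancelling the breaks

Cut the sample into $J$ consecutive *windows* of length $L_0\tau/3$, discarding any remainder. A window meets at most two regimes.

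Deal the dates of each window cyclically into $12K+1$ *threads*, labelled in order by $\nu=-6K,\dots,6K$. Cut each thread into $2K-1$ consecutive blocks $S_{1-K},\dots,S_{K-1}$ of $\tau$ dates, and put $\hat\Sigma_l=\tau^{-1}\sum_{t\in S_l}X_tX_t^\top$. For thread $\nu$ of window $j$, compute
$$Q_{jr}^{(\nu)}=\sum_{i=0}^{K-1}D_r(\hat\Sigma_{-i},\dots,\hat\Sigma_{K-1-i})-\sum_{i=1}^{K-1}D_r(\hat\Sigma_{-i},\dots,\hat\Sigma_{-1},\hat\Sigma_1,\dots,\hat\Sigma_{K-i}).\tag{2.1}$$
The first sum uses the runs of $K$ blocks that contain the central block. The second uses the runs that straddle it and leave it out.

#### 2.2.3. Step III: Normalization and pooling

With the convention $0/0=0$, let
$$Y_{jr}=\frac{Q_{jr}^{(0)}}{\max_{\nu\ne0}|Q_{jr}^{(\nu)}|},\qquad W_r=J^{-1/2}\sum_{j=1}^JY_{jr}.$$
For a threshold $\omega>0$, the estimator $\hat R$ is the largest $r\le R_{\max}$ with $W_r>\omega$. It is zero if there is no such $r$.

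## 3. Asymptotic theory

### 3.1. Theory for the window statistics

**Proposition 3.1.** *Suppose that A1–A3 hold and $L\ge L_0$. For every $r$ and every window $j$, whether or not it contains a break,*

*(i) $EQ_{jr}^{(0)}=\tau^{-1}\sum_{t\in S_0}g_r(\Sigma_t)$, where $S_0$ is the central block of thread $0$;*

*(ii) $EY_{jr}^2\le C$.*

**Remark 3.1.** A block that contains a break can have up to $2R$ apparent factors. Part (i) says that these leave no trace in the mean of (2.1). There is therefore no counterpart of the term $m/J$ in Assumption A9 of MS, and a fixed fraction of our windows may contain breaks.

### 3.2. Determination of the number of factors

**Proposition 3.2.** *Suppose that A1–A3 hold and $L\ge L_0$. In Case 3, suppose also that $\theta^q\ge2(R+1)^{R-1}N$. Then, for every model in $\mathcal P_R$ and every $\omega>0$,*

*(i) $\Pr(\hat R>R)\le C/\omega^2$;*

*(ii) $\Pr(\hat R<R)\le C/\omega^2$, provided that $\min(T/L,\Lambda_R)\ge C\omega^2$.*

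**Remark 3.2.** For comparison, consider Case 1 with all strengths of order $\theta$ and $m$ of order $T/L$. If MS use subintervals of length $n$, their Assumption A9 requires a vanishing penalty
$$\rho\gg n/L+1/n+1/N,$$
so that $\rho\gg L^{-1/2}$. The expected squared spectral norm of a subinterval's data matrix is $O(\theta n+N+n)$. Fitting $R_{\max}$ principal components thus lowers the log mean squared residual by $O_P(\theta/N+1/n+1/N)$. If $\theta=O(N/\sqrt L)$, this is $o_P(\rho)$, and their criterion selects its smallest candidate with probability approaching one.

### 3.3. The lower bound

In the next assumption, $L$ and $\theta$ may depend on $(N,T)$.

**Assumption A4.** $L\ge L_0$ and, as $(N,T)\to\infty$, $T/L\to\infty$ and $\ln T=o(N)$. In Case 3, $\theta^{q-1}\ll N\ll\theta^q$.

**Proposition 3.3.** *Suppose that A4 holds. Fix $1\le R\le R_{\max}$ and let $\Lambda_R=O(1)$. In each of the three cases, every estimator $\tilde R$ satisfies*
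$$\sup_{\mathcal P_{R-1}}\Pr(\tilde R\ne R-1)+\sup_{\mathcal P_R}\Pr(\tilde R\ne R)\ge1-\left(1-e^{-C\Lambda_R}\right)^{1/2}-o(1).$$
*The bound remains valid if the break dates are known, all strengths are at most $C\theta$, and, in Case 2, every $\Psi_\kappa$ is a multiple of $\mathbb I$.*

If $\Lambda_R\to0$, no method does asymptotically better than a coin toss. Combining the two bounds gives our main result.

**Proposition 3.4.** *Suppose that A4 holds and fix $1\le R\le R_{\max}$. In each of the three cases, an estimator $\tilde R$ with*
$$\max_{0\le r\le R}\ \sup_{\mathcal P_r}\Pr(\tilde R\ne r)\to0$$
*exists if and only if $\Lambda_R\to\infty$, that is, if and only if*
$$\theta\gg\sqrt{N/L}\,(L/T)^{1/(2qR)}.\tag{3.1}$$

**Remark 3.3.** The exponent has the following explanation. With loadings in random directions, a regime reveals its strengths only through their power sums. Unknown noise can absorb the first $q-1$ of these. A product of the remaining power sums with total degree below $qR$ has at most $R-1$ terms. The means of all such products can be matched between a model with $R-1$ factors and one with $R$. The first difference therefore appears at degree $qR$.

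**Remark 3.4.** With $M=T/L$, the right side of (3.1) equals $\sqrt{N/T}\,M^{1/2-1/(2qR)}$. The second term is the price of the breaks in a sample of given length. There is no price when $qR=1$. As $qR$ grows, the exponent approaches $1/2$, which corresponds to using one regime only.

Pooling helps even under general cross-sectional dependence. In Case 3, take $\theta=N^{2/5}$, $L\asymp N^{1/10}$ and $\ln T=o(N)$. Then $q=3$ and $\theta\ll\sqrt{N/L}$. Counting is possible exactly when $T/L\gg N^{3R/10}$.

**Remark 3.5.** In Cases 1 and 2, the models used for the lower bound satisfy the conditions that MS impose on the factors and errors in their Assumptions A1 and A3. In Case 3 we bound the spectral norm of $\Psi_\kappa$, whereas MS bound its absolute row sums. We do not claim the Case 3 lower bound under that stronger restriction.

### 3.4. The number and dates of the breaks

**Proposition 3.5.** *Fix $1\le R\le R_{\max}$. Suppose that $N\to\infty$, $T\ge4L$ and $\theta^2L/N\to0$. In each of the three cases, all estimators $\tilde m$ and $\tilde t_1$ satisfy*
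$$\liminf\sup_{\mathcal P_R}\Pr(\tilde m\ne m)\ge\tfrac12,\qquad\liminf\sup_{\mathcal P_R,\ m\ge1}\Pr(|\tilde t_1-t_1|\ge L/2)\ge\tfrac12.$$

**Remark 3.6.** The tasks in MS therefore have different limits. Between (3.1) and $\sqrt{N/L}$, the conclusion of their Proposition 4.1 on the number of factors is still attainable. Their conclusions on the number and dates of the breaks are not.

## 4. Practical issues

The choice $\omega=\{\ln(T/L)\}^{1/2}$ does not involve $\theta$. Under A4 it is consistent whenever $\Lambda_R\gg\ln(T/L)$. In Case 3 the user must also choose $q$. Proposition 3.2 applies to any fixed $q$ with $\theta^q\gg N$, and the smallest one gives the best bound. Any known upper bound on $\Psi_\kappa$ can be reduced to $\mathbb I$ by rescaling the data.

For fixed $K$, computing $\hat R$ takes time polynomial in $N$ and $T$. The constant $L_0$ is large and has not been optimized. The estimator serves to show that the lower bound is attained, and we make no claim about its performance in small samples.

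## 5. Conclusion

For Gaussian, serially independent factor models with many breaks, we have found the order of strength at which a bounded number of factors can be counted. It lies below the single-regime spectral threshold by the factor $(L/T)^{1/(2qR)}$. We have not treated serial dependence, the boundaries $\theta^q\asymp N$ in Case 3, or an unknown noise covariance that is known to stay constant across regimes. In the last setting our estimator remains valid, but its rate need not be optimal.

## Appendix A. Proofs of the Propositions in Section 3

We use three published facts. In the first two, $P$ is a nonzero polynomial of degree at most $d$ in independent standard normal variables, and $\|P\|_s=(E|P|^s)^{1/s}$.

- **(F1)** $\|P\|_s\le(s-1)^{d/2}\|P\|_2$ for $s\ge2$ (Janson, 1997, Chapter 5).
- **(F2)** $\Pr(|P|\le\varepsilon\|P\|_2)\le Cd\,\varepsilon^{1/d}$ for $\varepsilon>0$, with an absolute constant $C$ (Carbery and Wright, 2001, Theorem 8).
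- **(F3)** For $n\le N$, the singular values of an $N\times n$ standard Gaussian matrix lie within $\sqrt n+t$ of $\sqrt N$ with probability at least $1-2e^{-t^2/2}$ (Davidson and Szarek, 2001, Theorem II.13).

### A.1. Proof of Proposition 3.1

(i) Write (2.1) as $\mathcal Q(\hat\Sigma_{1-K},\dots,\hat\Sigma_{K-1})$ and consider deterministic arguments $B_{1-K},\dots,B_{K-1}$.

If $B_0=B_1=\dots=B_{K-1}$, term $i$ of the first sum cancels term $i$ of the second for each $i\ge1$. If $B_{1-K}=\dots=B_0$, term $i$ of the first sum cancels term $i+1$ of the second for each $i\le K-2$. In either case, $\mathcal Q=g_r(B_0)$.

The blocks are independent and $\mathcal Q$ is affine in each argument. Hence
$$EQ_{jr}^{(0)}=\frac1\tau\sum_{t\in S_0}\mathcal Q(E\hat\Sigma_{1-K},\dots,E\hat\Sigma_{-1},\Sigma_t,E\hat\Sigma_1,\dots,E\hat\Sigma_{K-1}).$$
The window contains at most one break. So, for each $t$, either all its earlier dates or all its later dates belong to the regime of $t$. The summand therefore equals $g_r(\Sigma_t)$.

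(ii) Let $\varsigma=\|Q_{jr}^{(0)}\|_2$ and $\hat\varsigma=\max_{\nu\ne0}|Q_{jr}^{(\nu)}|$. If $\varsigma=0$, then $Y_{jr}=0$, so assume $\varsigma>0$.

Let $n_\nu$ count the dates of thread $\nu$ in the first regime that meets the window. Then $n_{-6K}\ge\dots\ge n_{6K}\ge n_{-6K}-1$. Thus $n_\nu=n_0$ for all $\nu<0$ or for all $\nu>0$. At least $6K$ of the other threads consequently give independent copies of $Q_{jr}^{(0)}$, which has degree at most $2K$ in the data.

By (F2), $\Pr(\hat\varsigma\le\varepsilon\varsigma)\le C\varepsilon^3$. Since thread $0$ is independent of $\hat\varsigma$, we obtain $EY_{jr}^2=E(\varsigma/\hat\varsigma)^2\le C$. ∎

### A.2. Proof of Proposition 3.2

Fix a regime and write $\Sigma=A+\Psi$ with $A=\alpha\alpha^\top$. Let $b_1\ge\dots\ge b_N\ge0$ be the eigenvalues of $A$ in Cases 1 and 2, and of $\Sigma$ in Case 3. In Case 3, Weyl's inequality gives $b_{R+1}\le1$. So in all cases with $R\ge1$,
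$$b_R\ge\theta,\qquad\sum_{a>R}b_a^q\le b_R^q.\tag{A.1}$$
Put $\Gamma_r=(b_1\cdots b_r)^q$. The $i$th smallest member of a set of indices is at least $i$. Hence, for nonnegative $x_1,\dots,x_N$,
$$\sigma_r(\operatorname{diag}x)\le\prod_{i=1}^r\sum_{a\ge i}x_a.\tag{A.2}$$
We need two lemmas, both under the conditions of Proposition 3.2.

**Lemma A.1.** *$g_r(\Sigma)\le0$ for $r>R$. If $R\ge1$, then $g_R(\Sigma)\ge\Gamma_R/2$.*

*Proof.* In Case 1, $g_r(\Sigma)=\sigma_r(A)$ and both claims are immediate.

In Case 2, $g_r(\Sigma)=\sum_{\mathbf i\cap\mathbf j=\emptyset}(\det A_{\mathbf{ij}})^2$, which is zero for $r>R$. Write $A=U\operatorname{diag}(b_1,\dots,b_R)U^\top$ with $U^\top U=\mathbb I_R$. For $r=R$,
$$(\det A_{\mathbf{ij}})^2=\Gamma_R(\det U_{\mathbf i})^2(\det U_{\mathbf j})^2.$$
Cauchy–Binet, applied to $U$ with and without row $a$, gives $\sum_{\mathbf i}(\det U_{\mathbf i})^2=1$ and $\sum_{\mathbf i\ni a}(\det U_{\mathbf i})^2=(P_\alpha)_{aa}$. Intersecting pairs thus contribute at most $\Gamma_R\sum_a(P_\alpha)_{aa}^2\le\Gamma_R/2$ out of a total of $\Gamma_R$.

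In Case 3, $g_r(\Sigma)=\sigma_r(\Sigma^q)-N\sigma_{r-1}(\Sigma^q)$. For $r>R$, the largest index $a$ of any $r$-subset has $b_a\le1$. Deleting it shows that $g_r\le0$. For $r=R$, (A.1) and (A.2) give
$$g_R(\Sigma)\ge\Gamma_R-N(R+1)^{R-1}\Gamma_{R-1}\ge\Gamma_R/2.\qquad∎$$

**Lemma A.2.** *Let $R\ge1$, and let $\hat\Sigma_1,\dots,\hat\Sigma_K$ be independent sample second moment matrices, each from $\tau$ draws of $N(0,\Sigma)$. Then*
$$ED_R(\hat\Sigma_1,\dots,\hat\Sigma_K)^2\le C\,\Gamma_R^2\left(1+\frac N{\tau\theta^2}\right)^{qR}.$$

*Proof.* Let $B=\operatorname{diag}(b)$. Let $Z_1,Z_2,\dots$ be independent centered sample second moment matrices, each from $\tau$ draws of $N(0,\operatorname{diag}(s))$. Assume that $s_a\le b_a+1$ for $a\le R$ and $s_a\le1$ for $a>R$. We first show that, for $r\le R$,
$$EH_r(B+Z_1,\dots,B+Z_{qr})^2\le C\,\Gamma_r^2\left(1+\frac N{\tau\theta^2}\right)^{qr}.\tag{A.3}$$

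The entries $(Z_l)_{aa'}$ with $a\le a'$ are uncorrelated and have variances at most $2s_as_{a'}/\tau$. Expand $H_r$ in these entries. A term is indexed by a set $\mathcal S$ of argument positions and pairs $a_l\le a_l'$ for $l\in\mathcal S$. Distinct terms are orthogonal.

The coefficient $\chi$ of a term is $H_r$ evaluated at $E_{a_la_l'}$ in the positions $l\in\mathcal S$ and at $B$ elsewhere. Here $E_{aa'}$ has ones at $(a,a')$ and $(a',a)$ and zeros elsewhere. By invariance under diagonal sign matrices, $\chi=0$ unless every index occurs an even number of times in the list $(a_l,a_l')_{l\in\mathcal S}$.

Let $V$ be the set of indices in this list, so that $|V|\le2K$, and let $\rho_a=\max(b_a,b_R)$. Put $\beta_a=\rho_a$ on $V$ and $\beta_a=b_a$ off $V$, and write $\beta_{\mathbf i}=\prod_{a\in\mathbf i}\beta_a$. Multiply each $E_{a_la_l'}$ by $(\rho_{a_l}\rho_{a_l'})^{1/2}$. Every argument then has $(a,a')$ entry bounded by $(\beta_a\beta_{a'})^{1/2}$, and its off-diagonal entries vanish outside $V\times V$. Each mixed minor is therefore bounded by $r!(\beta_{\mathbf i}\beta_{\mathbf j})^{1/2}$, and is zero unless $\mathbf i\setminus V=\mathbf j\setminus V$.

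At most $2^{|V|}$ sets share a given part outside $V$. Hölder's inequality, (A.2) and (A.1) now yield
$$|\chi|\prod_{l\in\mathcal S}(\rho_{a_l}\rho_{a_l'})^{1/2}\le C\sum_{\mathbf i}\beta_{\mathbf i}^q\le C\prod_{i=1}^r\left\{(R+|V|+1)b_i^q\right\}\le C\,\Gamma_r.$$

Put $\gamma_a=s_a/\rho_a$. The terms with $|\mathcal S|=n$ contribute at most $C\Gamma_r^2\tau^{-n}\sum\prod_l\gamma_{a_l}\gamma_{a_l'}$ to the second moment. The sum is over lists of $2n$ indices with even multiplicities. Every such list can be split into pairs of equal indices, so the sum is at most $(2n-1)!!\,(\sum_a\gamma_a^2)^n$. Finally, $\sum_a\gamma_a^2\le2R+2N/\theta^2$. Summing over $n\le qr$ proves (A.3).

By orthogonal invariance, (A.3) gives the lemma in Case 1, with $s=b+1$. It also gives Case 3, with $s=b$, because $N\Gamma_{R-1}\le\Gamma_R$.

In Case 2, $D_R$ does not involve diagonal entries, so we may replace $\hat\Sigma_l$ by $\hat\Sigma_l-\Psi$. Regard the resulting $M_1$ and $M_2$ as independent vectors with common second moment matrix $\mathcal K$. Let $\Pi$ project on the coordinates with $\mathbf i\cap\mathbf j=\emptyset$. In the Frobenius norm,
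$$ED_R^2=\|\Pi\mathcal K\Pi\|^2\le\|\mathcal K\|^2=EH_R(\hat\Sigma_1-\Psi,\dots,\hat\Sigma_{2R}-\Psi)^2.$$
Now $\hat\Sigma_l-\Psi=A+(\hat\Sigma_l-\Sigma)$. For symmetric $G$, the variance of $\operatorname{tr}(G\hat\Sigma_l)$ is $2\operatorname{tr}(G\Sigma G\Sigma)/\tau$, which is increasing in $\Sigma$. We may therefore replace the centered errors, one argument at a time, by those arising from $N(0,A+\mathbb I)$ without decreasing the second moment. Then (A.3) applies. ∎

**Proof of Proposition 3.2.** The windows are independent, so Proposition 3.1(ii) gives $\operatorname{Var}(W_r)\le C$. Unless $Y_{jr}=0$ almost surely, $EY_{jr}=EQ_{jr}^{(0)}\cdot E\hat\varsigma^{-1}$. By Proposition 3.1(i) and Lemma A.1, $EW_r\le0$ for $r>R$. Chebyshev's inequality proves (i).

For (ii), let $R\ge1$. The same argument gives $EY_{jR}\ge0$ for every window. Since $m\le T/L-1$ and $J\ge3T/L-1$, at least half of the windows contain no break. In these windows all threads have the same law, so
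$$E\hat\varsigma^{-1}\ge1/E\hat\varsigma\ge1/(\sqrt{12K}\,\varsigma).$$
As $\tau\ge L/(2L_0)$, Lemmas A.1 and A.2 give $EY_{jR}\ge c\min(1,\theta^2L/N)^{qR/2}$ in each such window. Hence
$$EW_R\ge c\min(T/L,\Lambda_R)^{1/2}\ge2\omega,$$
and Chebyshev's inequality proves (ii). ∎

### A.3. Proof of Proposition 3.3

Consider one regime of length $\ell$, so that the data lie in $\mathbb R^{N\times\ell}$. Let $\varphi_v$ be the density of a matrix with independent $N(0,v)$ entries. Let $G_y$ be the law of $y^{1/2}(N\ell)^{-1/4}uf^\top$, where $u\in\mathbb R^N$ and $f\in\mathbb R^\ell$ are independent standard Gaussian vectors. Convolution is denoted by $*$, and $\|\cdot\|_1$ now denotes the Lebesgue $L^1$ norm.

With $\partial$ the $N\times\ell$ matrix of partial derivatives, define
$$\mathcal D_j=\frac1{2j}(N\ell)^{-j/2}\operatorname{tr}\{(\partial^\top\partial)^j\}.$$
At frequency $\xi$, put $\Omega=\xi^\top\xi/\sqrt{N\ell}$. The characteristic function of $G_y$ is $\det(\mathbb I+y\Omega)^{-1/2}$, and $\mathcal D_j$ has symbol $\hat{\mathcal D}_j=(-1)^j\operatorname{tr}(\Omega^j)/(2j)$. For fixed $\xi$ and small $y$,
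$$\ln\hat G_y=\sum_{j\ge1}y^j\hat{\mathcal D}_j,\qquad\ln\hat\varphi_v=v\sqrt{N\ell}\,\hat{\mathcal D}_1.\tag{A.4}$$
For an integer partition $\lambda=(\lambda_1,\lambda_2,\dots)$, write $|\lambda|=\sum_i\lambda_i$ and $\mathcal D_\lambda=\prod_i\mathcal D_{\lambda_i}$. We use the same product convention for other sequences.

We need three lemmas. Their constants may depend on the fixed orders $d$, $s$, $\lambda$ and on $C_0$, but never on $N$ or $\ell$.

**Lemma A.3.** *Let $1/16\le v\le1$, $0\le y\le1/128$, $d\ge1$ and $1\le s<\infty$. Then*

*(i) $\|\mathcal D_\lambda\varphi_v/\varphi_v\|_{L^s(\varphi_v)}\le C$, and in particular $\|\mathcal D_\lambda\varphi_v\|_1\le C$;*

*(ii) $y\mapsto G_y*\varphi_v$ is smooth as a map into $L^1$, and $\|\partial_y^d(G_y*\varphi_v)\|_1\le C$;*

*(iii) $\partial_y(G_y*\varphi_{1/8})=\sum_{j<d}jy^{j-1}\mathcal D_j(G_y*\varphi_{1/8})+\mathcal E_y$, with $\|\mathcal E_y\|_1\le Cy^{d-1}$.*

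*Proof.* (i) Let $n=|\lambda|$. Up to a constant, $\mathcal D_\lambda$ is $(N\ell)^{-n/2}$ times a sum of $(N\ell)^n$ monomials $\partial^\beta$ of order $2n$. The ordered list of the $2n$ entries determines the summation indices, so each monomial occurs at most $(2n)!$ times. The Hermite polynomials $\partial^\beta\varphi_v/\varphi_v$ are orthogonal, with squared norms $\beta!\,v^{-2n}$. This proves the bound for $s\le2$, and (F1) gives the rest.

(ii) By scaling, it suffices to take $v=1$ and $y\le1/8$. By transposition, we may assume $\ell\le N$. Given $f$, the rows are independent $N(0,\mathbb I+yff^\top/\sqrt{N\ell})$ vectors. Call their joint density $p_{y,f}$. It satisfies
$$\partial_yp_{y,f}=\Delta_fp_{y,f},\qquad\Delta_f=\frac1{2\sqrt{N\ell}}\sum_i\Big(\sum_tf_t\partial_{it}\Big)^2.$$
Rotate $f$ to a coordinate axis and apply (i) with one column. This gives
$$\|\partial_y^dp_{y,f}\|_1\le\|\Delta_f^d\varphi_1\|_1\le C(\|f\|^2/\sqrt\ell)^d.$$
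Smoothness follows. By the Cauchy–Schwarz inequality and the chi-square tail bound, the event $\|f\|^2>4\ell$ contributes at most $C\ell^{d/2}e^{-c\ell}\le C$ to the norm of the derivative.

It remains to treat $p_y^\circ=E[p_{y,f};\|f\|^2\le4\ell]$. For symmetric $B,B'$ with $0\le B,B'\le\mathbb I/2$, the likelihood ratios of $N(0,\mathbb I+B)$ and $N(0,\mathbb I+B')$ to $N(0,\mathbb I)$ have inner product $\det(\mathbb I-BB')^{-1/2}$. Therefore $\int p_y^\circ p_{y'}^\circ/\varphi_1=\Phi(yy')$, where
$$\Phi(z)=E\left[\Big(1-\frac{z(f^\top f')^2}{N\ell}\Big)^{-N/2};\ \|f\|^2,\|f'\|^2\le4\ell\right]$$
and $f'$ is an independent copy of $f$. For complex $|z|\le1/32$, the fraction has modulus at most $1/2$. So $\Phi$ is holomorphic there, and
$$|\Phi(z)|\le E\left[e^{(f^\top f')^2/(32\ell)};\|f\|^2\le4\ell\right]\le(3/4)^{-1/2}.$$
Cauchy's estimates bound $\partial_y^d\partial_{y'}^d\Phi(yy')$ on $[0,1/8]^2$. If $\nabla$ is the $d$th finite difference in $y$ with step $\varepsilon$, it follows that
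$$\|\nabla p_y^\circ\|_1^2\le\int(\nabla p_y^\circ)^2/\varphi_1\le C\varepsilon^{2d}.$$
Dividing by $\varepsilon^{2d}$ and letting $\varepsilon\to0$ proves (ii).

(iii) We have $\mathcal D_j(G_y*\varphi_{1/8})=(\mathcal D_j\varphi_{1/16})*(G_y*\varphi_{1/16})$. By (i) and (ii), the derivatives of $\mathcal E_y$ up to order $d-1$ are bounded in $L^1$. By (A.4), its Fourier transform at each $\xi$ is $O(y^{d-1})$ as $y\to0$. Its derivatives of order below $d-1$ thus vanish at zero, and Taylor's theorem applies. ∎

**Lemma A.4.** *For $t\in[0,1]$, let $p_t=\varphi_{v(t)}*G_{y_1(t)}*\dots*G_{y_n(t)}$, with continuously differentiable $v(t)\in[1/4,1]$ and $y_a(t)\in[0,1/128]$. Put*
$$\delta_j(t)=\sum_a\{y_a(t)^j-y_a(0)^j\}+1\{j=1\}\sqrt{N\ell}\,\{v(t)-v(0)\}.$$
*Suppose that $h\le1$, that $|\dot\delta_j|\le C_0h^j$ for $j<d$, and that $\sum_ay_a^{d-1}|\dot y_a|\le C_0h^d$. Then*
$$\Big\|p_1-p_0\Big(1+\sum_{1\le|\lambda|<d}\delta_\lambda(1)\,\zeta_\lambda\Big)\Big\|_1\le Ch^d.$$
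*The functions $\zeta_\lambda$ depend on the path only through $p_0$, and $\|\zeta_\lambda\|_{L^s(p_0)}\le C$. The constants do not depend on $n$.*

*Proof.* By (A.4) and Lemma A.3(iii), $\dot p_t=\mathcal A_tp_t+r_t$, where $\mathcal A_t=\sum_{j<d}\dot\delta_j(t)\mathcal D_j$. The remainder $r_t$ is the convolution of $\varphi_{v(t)-1/8}$ with a function of $L^1$ norm at most $Ch^d$. Lemma A.3(i) gives $\|\mathcal D_\lambda r_t\|_1\le Ch^d$ and $\|\mathcal D_\lambda p_t\|_1\le C$.

Iterate the integral form of the differential equation $d$ times. The operators $\mathcal A_t$ commute, and their coefficients are $O(h)$. Every term containing $r_t$ is $O(h^d)$ in $L^1$, and so is the term containing $d$ operators. Hence, in $L^1$,
$$p_1=\sum_{i<d}\frac1{i!}\Big(\sum_{j<d}\delta_j(1)\mathcal D_j\Big)^ip_0+O(h^d).$$
Expand the powers and move the terms with $|\lambda|\ge d$ into the remainder. This gives the claim, with $\zeta_\lambda$ a combinatorial constant times $\mathcal D_\lambda p_0/p_0$.

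Under $p_0$, that ratio is the conditional expectation, given the data, of $\mathcal D_\lambda\varphi_{v(0)}/\varphi_{v(0)}$ evaluated at the Gaussian summand. Jensen's inequality and Lemma A.3(i) bound its norm. ∎

**Lemma A.5.** *Let $\pi_j(x)=\sum_{a=1}^Rx_a^j$. Let $\mathcal L$ be the set of partitions with $|\lambda|<qR$ and all parts at least $q$, including the empty partition. There is an $\epsilon\in(0,1)$, depending only on $q$ and $R$, with the following property. If continuous functions $\tilde\pi_j$, $q\le j<qR$, are sufficiently close to $\pi_j$ uniformly on $[0,2]^R$, then there are probability measures $\mu_0$ on $[1,2]^{R-1}\times\{0\}$ and $\mu_1$ on $[1,2]^{R-1}\times\{\epsilon\}$ such that*
$$\int\tilde\pi_\lambda\,d\mu_0=\int\tilde\pi_\lambda\,d\mu_1\quad\text{for all }\lambda\in\mathcal L.$$

*Proof.* For $R=1$, $\mathcal L$ contains only the empty partition. Let $R\ge2$. Each $\lambda\in\mathcal L$ has at most $R-1$ parts.

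The polynomials $\pi_\lambda(z,0)$, $\lambda\in\mathcal L$, are linearly independent in $z\in\mathbb R^{R-1}$. To see this, take a nontrivial combination, and choose a partition in it with the largest number $l$ of parts. The monomial $z_1^{\lambda_1}\cdots z_l^{\lambda_l}$ occurs in that term and in no other.

For $z$ uniform on $[1,2]^{R-1}$, the Gram matrix $\mathcal G$ of the functions $\tilde\pi_\lambda(z,0)$ is therefore invertible when $\tilde\pi$ is close to $\pi$. Let $\mu_1$ be the law of $(z,\epsilon)$. Let $\mu_0$ have density
$$1+\sum_{\lambda\in\mathcal L}(\mathcal G^{-1}\eta)_\lambda\,\tilde\pi_\lambda(z,0),\qquad\eta_\lambda=E\{\tilde\pi_\lambda(z,\epsilon)-\tilde\pi_\lambda(z,0)\},$$
with respect to the law of $(z,0)$. The required integrals agree by construction, and the empty partition shows that $\mu_0$ has mass one.

When $\tilde\pi=\pi$, we have $\eta=O(\epsilon)$. Fix $\epsilon$ so small that the density is then at least $1/2$. By continuity it stays positive for $\tilde\pi$ near $\pi$. ∎

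**Proof of Proposition 3.3.** Put $k=qR$, $d=2k$ and $\vartheta=2\theta/\epsilon$. Split the sample into $\lfloor T/L\rfloor$ fixed regimes with lengths in $[L,2L]$. For a regime of length $\ell$, let $h=\vartheta\sqrt{\ell/N}$. Since $\Lambda_R=O(1)$ and $T/L\to\infty$, we have $h\to0$.

*Step 1: One regime.* For $x\in[0,2]^R$, give factor $a$ the loading vector $(\vartheta x_a/N)^{1/2}u_a$, with independent standard Gaussian $u_a$. After averaging over $u_a$, this factor contributes a summand with law $G_{hx_a}$. Choose the noise as follows.

In Case 1, take $\Psi=\mathbb I$. In Case 2, take $\Psi=\{1-\vartheta\pi_1(x)/N\}\mathbb I$. The multiplier lies in $[1/4,1]$ for large $N$, because $\vartheta/N\le h$.

In Case 3, take independent $N\times N$ standard Gaussian matrices $U_1,\dots,U_{q-1}$ and put
$$\Psi=\tfrac12\mathbb I+\sum_{b=1}^{q-1}\psi_b(x)\,U_bU_b^\top/N.$$
With $\psi_b^0=b/(20q^2)$, the weights are chosen to solve
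$$\sum_b\psi_b(x)^j=\sum_b(\psi_b^0)^j-\vartheta^j\pi_j(x)/N,\qquad j=1,\dots,q-1.\tag{A.5}$$
The Jacobian at $\psi^0$ is an invertible Vandermonde matrix up to row scaling. By A4, $\vartheta\to\infty$ and $\vartheta^{q-1}/N\to0$. For large $N$, the inverse function theorem gives a smooth positive solution with $\psi(0)=\psi^0$ and gradient $O(\vartheta^{q-1}/N)$. After averaging over the $U_b$, the noise is the sum of a $\varphi_{1/2}$ matrix and, for each $b$, $N$ independent summands with law $G_{h\psi_b/\vartheta}$.

*Step 2: Expansion.* Let $p^x$ be the resulting density of the regime's data. Apply Lemma A.4 along $t\mapsto tx$. The initial density $p^0$ does not depend on $x$. We have $\delta_j(t)=h^j\tilde\pi_j(tx)$, where $\tilde\pi_j=0$ for $j<q$ by the choice of the noise. For $j\ge q$, we have $\tilde\pi_j=\pi_j$ in Cases 1 and 2. In Case 3,
$$\tilde\pi_j(x)=\pi_j(x)+N\vartheta^{-j}\sum_b\{\psi_b(x)^j-(\psi_b^0)^j\}.$$
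For $j\ge q$, the last term and its gradient are $O(\vartheta^{q-1-j})=o(1)$. The auxiliary summands add $O(h^d\vartheta^{q-1-d})$ to $\sum_ay_a^{d-1}|\dot y_a|$. The conditions of Lemma A.4 thus hold uniformly in $x$, and in $L^1$,
$$p^x=p^0\Big(1+\sum_{1\le|\lambda|<d}h^{|\lambda|}\tilde\pi_\lambda(x)\zeta_\lambda\Big)+O(h^d).$$

*Step 3: Distance between the mixtures.* Take $\mu_0,\mu_1$ from Lemma A.5 and put $\bar p_i=\int p^x\,d\mu_i(x)$. Then $\bar p_i=p^0(1+V_i)+O(h^d)$ in $L^1$, where
$$\|V_i\|_{L^d(p^0)}\le Ch,\qquad\|V_1-V_0\|_{L^2(p^0)}\le Ch^k.$$
The second bound holds because every term with $|\lambda|<k$ either vanishes or has been matched.

Let $\tilde V_i=\max(V_i,-1/2)$. Then
$$\int|\tilde V_i-V_i|\,p^0\le2^{d-1}\int|V_i|^dp^0\le Ch^{2k}.$$
Since $(\sqrt a-\sqrt b)^2\le|a-b|$, the $L^2$ distance between $\bar p_i^{1/2}$ and $\{p^0(1+\tilde V_i)\}^{1/2}$ is at most $Ch^k$. Also,
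$$\{(1+\tilde V_1)^{1/2}-(1+\tilde V_0)^{1/2}\}^2\le(V_1-V_0)^2/2.$$
The triangle inequality gives
$$\int(\bar p_1^{1/2}-\bar p_0^{1/2})^2\le Ch^{2k}.\tag{A.6}$$

*Step 4: All regimes.* Under prior $i$, draw $x\sim\mu_i$, the $u_a$ and the $U_b$ independently in every regime. Prior $0$ produces $R-1$ factors and prior $1$ produces $R$. By (A.6), the Hellinger affinity between the two laws of the whole sample is at least
$$\{1-C(\theta^2L/N)^k\}^{T/L}\ge e^{-C'\Lambda_R}.$$
Their total variation distance is thus at most $(1-e^{-2C'\Lambda_R})^{1/2}$.

It remains to check that the priors concentrate on $\mathcal P_{R-1}$ and $\mathcal P_R$. Let $U=(u_1,\dots,u_R)$. By (F3) and Gaussian tail bounds, the following hold in all regimes, outside an event of probability at most $CTNe^{-cN}=o(1)$:

- $\mathbb I/2\le U^\top U/N\le2\mathbb I$;
- every row of $U$ has squared norm at most $N/(4R)$;
- $U_bU_b^\top\le9N\mathbb I$ for every $b$.

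The first statement puts all strengths in $[\theta,4\vartheta]$. The first two give $(P_\alpha)_{ii}\le1/(2R)$, and hence $\sum_i(P_\alpha)_{ii}^2\le1/2$. The third gives $\Psi\le\mathbb I$ in Case 3 for large $N$, since $\sum_b\psi_b^0<1/40$. Adjacent regimes have different covariances almost surely.

The sum of the two maximal error probabilities is therefore at least one minus the total variation distance, less $o(1)$. ∎

### A.4. Proof of Proposition 3.4

If $\Lambda_R\to\infty$, take $\omega=\min(T/L,\Lambda_R)^{1/4}$ in Proposition 3.2. This covers every $r\le R$, because $\min(T/L,\Lambda_r)\ge\min(T/L,\Lambda_R)$. Otherwise $\Lambda_R$ is bounded along a subsequence, and Proposition 3.3 applies along it. ∎

### A.5. Proof of Proposition 3.5

Take $\Psi_\kappa=\mathbb I$ and draw $\alpha_\kappa=(2\theta/N)^{1/2}U_\kappa$, with independent $N\times R$ standard Gaussian matrices $U_\kappa$. Let the dates after $3L$ form one regime. Split the first $3L$ dates into regimes with lengths $(3L)$, $(L,2L)$ or $(2L,L)$. As in Step 4 above, each of these three priors is concentrated on $\mathcal P_R$ up to probability $o(1)$.

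A regime of length $\ell\le3L$ has density $G_y^{*R}*\varphi_1$, where $y=2\theta\sqrt{\ell/N}\to0$. By Lemma A.3(ii) and telescoping, this density is within $CRy$ of $\varphi_1$ in $L^1$. The last regime has the same law under all three priors. The three laws of the sample are therefore within $o(1)$ of each other in total variation.

The first two priors have different values of $m$. The last two have values of $t_1$ that differ by $L$. Both claims follow. ∎

## References

Bai, J., Ng, S., 2002. Determining the number of factors in approximate factor models. Econometrica 70, 191–221.

Baik, J., Ben Arous, G., Péché, S., 2005. Phase transition of the largest eigenvalue for nonnull complex sample covariance matrices. Ann. Probab. 33, 1643–1697.

Baltagi, B.H., Kao, C., Wang, F., 2021. Estimating and testing high dimensional factor models with multiple structural changes. J. Econometrics 220, 349–365.

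Bandeira, A.S., Niles-Weed, J., Rigollet, P., 2020. Optimal rates of estimation for multi-reference alignment. Math. Stat. Learn. 2, 25–75.

Cai, T., Ma, Z., Wu, Y., 2015. Optimal estimation and rank detection for sparse spiked covariance matrices. Probab. Theory Related Fields 161, 781–815.

Carbery, A., Wright, J., 2001. Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbb R^n$. Math. Res. Lett. 8, 233–248.

Chamberlain, G., Rothschild, M., 1983. Arbitrage, factor structure, and mean-variance analysis on large asset markets. Econometrica 51, 1281–1304.

Cheng, X., Liao, Z., Schorfheide, F., 2016. Shrinkage estimation of high-dimensional factor models with structural instabilities. Rev. Econom. Stud. 83, 1511–1543.

Davidson, K.R., Szarek, S.J., 2001. Local operator theory, random matrices and Banach spaces. In: Handbook of the Geometry of Banach Spaces, Vol. I. North-Holland, pp. 317–366.

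Drton, M., Massam, H., Olkin, I., 2008. Moments of minors of Wishart matrices. Ann. Statist. 36, 2261–2283.

Duan, J., Bai, J., Han, X., 2026. Taxonomy and estimation of multiple breakpoints in high-dimensional factor models. arXiv:2503.06645.

Freyaldenhoven, S., 2022. Factor models with local factors: Determining the number of relevant factors. J. Econometrics 229, 80–102.

Janson, S., 1997. Gaussian Hilbert Spaces. Cambridge University Press.

Kong, W., Valiant, G., 2017. Spectrum estimation from samples. Ann. Statist. 45, 2218–2247.

Lepski, O., Nemirovski, A., Spokoiny, V., 1999. On estimation of the $L_r$ norm of a regression function. Probab. Theory Related Fields 113, 221–253.

Ma, S., Su, L., 2018. Estimation of large dimensional factor models with an unknown number of breaks. J. Econometrics 207, 1–29.

Onatski, A., 2010. Determining the number of factors from empirical distribution of eigenvalues. Rev. Econ. Stat. 92, 1004–1016.

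Onatski, A., Moreira, M.J., Hallin, M., 2014. Signal detection in high dimension: The multispiked case. Ann. Statist. 42, 225–254.

Robins, J.M., Rotnitzky, A., Zhao, L.P., 1994. Estimation of regression coefficients when some regressors are not always observed. J. Amer. Statist. Assoc. 89, 846–866.

Su, L., Wang, X., 2017. On time-varying factor models: Estimation and testing. J. Econometrics 198, 84–101.

Wu, Y., Yang, P., 2020. Optimal estimation of Gaussian mixtures via denoised method of moments. Ann. Statist. 48, 1981–2007.
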